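# Asymptotically optimal inertial parameters for the fast viscosity forward-backward algorithm in least-squares image deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a deblurring experiment of Jailoka, Suantai and Hanjing, the inertial parameter $n/(n+1)$ gives a higher PSNR than that of FISTA. We ask whether any parameter does better. We work with the least-squares model on the plane, without the $l_1$ term, with zero starting point and monotone step sizes at most $1/L$. We count the iterations needed to match the ideal inverse filter truncated at level $\eta$. For Gaussian blur and every nonzero compactly supported image, we find the exact asymptotics of this count as $\eta\to0$ outside a set of logarithmic density zero. The constants do not depend on the image. With negligible viscosity and sufficiently small noise, $n/(n+1)$ is asymptotically optimal among all inertial parameters in $[0,1]$, including adaptive ones, and the FISTA parameter needs $e^{1/4}$ times as many iterations. For exact data, a heavy-ball method with momentum $n/(n+1)$ is optimal in the same sense among all methods that stay in the span of the gradients, and conjugate gradients need $e^{1/4}$ times as many iterations. For motion blur, exact data and nondegenerate compactly supported $H^{1/2}$ images, the optimal parameter is $n/(n+2)$.

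## 1. Introduction

A blurred and noisy observation of an image $x^\dagger$ is modeled by
$$y=Bx^\dagger+\varepsilon. \tag{1.1}$$
Restoration methods minimize $f_1+f_2$, where $f_1(x)=\frac12\|y-Bx\|^2$ and $f_2$ is a penalty. Inertial methods take their forward-backward steps from the point $x_n+\theta_n(x_n-x_{n-1})$. In FISTA [2], $n(1-\theta_n)\to3$. If $\theta_n\approx1-\alpha/n$ with $\alpha<3$, the guaranteed decay of the objective drops from $O(n^{-2})$ to $O(n^{-2\alpha/3})$ [1].

Jailoka, Suantai and Hanjing [9] introduced the *fast viscosity forward-backward algorithm* (FVFBA) and proved its strong convergence. They also compared five inertial parameters on an image with Gaussian blur. The highest peak signal-to-noise ratio (PSNR) was reached by $n/(n+1)$, which has $\alpha=1$, followed by $n/(n+2)$ and the FISTA parameter. This reverses the order of the guarantees.

**Problem 1.1.** Which inertial parameter is best for the PSNR under Gaussian blur? Does the answer depend on the image, and how much does FISTA lose?

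For $f_2=0$, Neubauer [13] and Kindermann [10] proved order-optimal rates for Nesterov's method under Hölder source conditions, and Kindermann expressed its residuals through Gegenbauer polynomials. Hohage [8] treated exponentially ill-posed problems under logarithmic source conditions. Methods based on Jacobi polynomials go back to Brakhage [3]. Cunha et al. [5] and Velikanov and Yarotsky [16] showed that they are exactly optimal for Beta and power-law spectral measures, and order-optimal for comparable ones. Exact asymptotics of the associated Christoffel functions are known for power-type weights [6].

These results do not settle Problem 1.1. Under Gaussian blur, no nonzero compactly supported image satisfies a Hölder source condition (see Lemma 4.1). Locally its spectral measure looks like the non-integrable weight $d\sigma/\sigma$, and the inertial parameter enters only a lower-order term of the error.

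We determine this term. Let $N(\eta)$ be the number of iterations needed to match the error of the inverse filter truncated at $\eta$. Suppose that $f_2=0$, the starting point is zero, the steps are monotone, the viscosity and noise are negligible, and $n(1-\theta_n)\to\alpha\in(0,\infty)$. For Gaussian blur and every nonzero compactly supported image, we prove
$$\sqrt h\,\eta N(\eta)\longrightarrow 2\exp\Big(\psi\big(\tfrac{\alpha+1}2\big)-\tfrac12\psi(\alpha)+\tfrac12\psi(1)\Big) \tag{1.2}$$
as $\eta\to0$ outside a set of logarithmic density zero. Here $h$ is the effective step size and $\psi=\Gamma'/\Gamma$. The limit is smallest at $\alpha=1$, and no sequence $\theta_n\in[0,1]$ improves on that value.

The Bessel profiles in our proofs are those of [10, 14], and the use of normal families follows Lubinsky [12]. To our knowledge, the new points are the treatment of the weight $d\sigma/\sigma$, the resulting constants, and their validity for every compactly supported image.

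Section 2 collects the analytic tools. Section 3 gives iteration counts in a Hilbert space. Section 4 applies them to Gaussian and motion blur and compares them with conjugate gradients.

## 2. Preliminaries

Euler's constant is $\gamma_{\rm E}=-\psi(1)$. The letter $C$ denotes constants independent of $n$, $t$ and $\eta$. A *filter* is an even entire function $F$, real on $\mathbb R$, with $F(0)=1$. For $\nu\ge-1/2$ put
$$j_\nu(z)=\Gamma(\nu+1)(2/z)^\nu J_\nu(z)=\sum_{m\ge0}\frac{(-z^2/4)^m}{m!\,(\nu+1)_m},\qquad j_\infty\equiv1 .$$
These are filters with $|j_\nu(z)|\le e^{|z|}$. For $b\in[0,1]$ define
$$\mathcal D_b(F)=\int_0^\infty\big(F(s)^2-\mathbf 1_{(0,1]}(s)\big)s^{2b-1}\,ds\in(-\infty,\infty].$$
For $0<2b<\alpha<\infty$ set
$$K_b(\alpha)=2\left[\frac{\Gamma(1+b)\,\Gamma(\frac{\alpha+1}2)^2\,\Gamma(\alpha-2b)}{\Gamma(\frac{\alpha+1}2-b)^2\,\Gamma(\alpha-b)}\right]^{1/(2b)}. \tag{2.1}$$
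Let $K_0(\alpha)$ be the limit of (2.1) as $b\to0$, which is the right side of (1.2). Put $K_b(\alpha)=\infty$ if $\alpha\le2b$ or $\alpha=\infty$.

**Lemma 2.1.** *Let $\alpha\in(0,\infty]$, $\nu=(\alpha-1)/2$ and $\ell>0$. Then*
$$\mathcal D_b(j_\nu(\ell\,\cdot))=\frac{(K_b(\alpha)/\ell)^{2b}-1}{2b}\quad(b>0),\qquad \mathcal D_0(j_\nu(\ell\,\cdot))=\log\frac{K_0(\alpha)}{\ell}.$$

*Proof.* For $0<2b<\alpha<\infty$, take $\lambda=\alpha-2b$ in the Weber–Schafheitlin formula [17, §13.41]
$$\int_0^\infty \frac{J_\nu(s)^2}{s^{\lambda}}\,ds=\frac{\Gamma(\lambda)\,\Gamma(\nu+\frac{1-\lambda}2)}{2^\lambda\,\Gamma(\frac{1+\lambda}2)^2\,\Gamma(\nu+\frac{1+\lambda}2)},\qquad 0<\lambda<2\nu+1 .$$
The case $b=0$ follows by dominated convergence. If $\alpha\le 2b$, the integral diverges by the large-argument asymptotics of $J_\nu$. The case $\alpha=\infty$ is clear. ∎

For $b>0$, the next lemma is the reproducing property of the homogeneous spaces of de Branges [4]. We give a proof that includes $b=0$.

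**Lemma 2.2.** *Let $F$ be a filter with $|F(z)|\le Ce^{\ell|z|}$, $\ell\ge0$, and $\mathcal D_b(F)<\infty$. Then $\ell>0$ and*
$$\mathcal D_b(F)=\mathcal D_b(j_b(\ell\,\cdot))+\int_0^\infty\big(F(s)-j_b(\ell s)\big)^2s^{2b-1}ds. \tag{2.2}$$
*Consequently, $\mathcal D_b(F)\le0$ implies $\ell\ge K_b(2b+1)$, and $K_b$ attains its minimum only at $\alpha=2b+1$.*

*Proof.* If $\ell=0$, then $F\equiv1$ and $\mathcal D_b(F)=\infty$. So $\ell>0$. Put $G(z)=F(z/\ell)-j_b(z)$. Then $G(z)=O(z^2)$ at zero and $\int_0^\infty G^2s^{2b-1}ds<\infty$. Thus $G(z)/z$ has exponential type at most one and lies in $L^2(\mathbb R)$. The Paley–Wiener theorem gives $|G(z)/z|\le Ce^{|\operatorname{Im}z|}$.

Let $H_b^{(1)},H_b^{(2)}$ be the Hankel functions and put $U(z)=z^{b-1}H^{(1)}_b(z)G(z)$. This function is holomorphic in the upper half-plane and continuous on its closure, where it is $O(|z|^{b-1/2})$ at infinity. On the real line, $|U(s)|\le C|s|^{-1}|s|^{b-1/2}|G(s)|$ for $|s|\ge1$, so $U$ is integrable by the Cauchy–Schwarz inequality.

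Cauchy's theorem gives $\int_{\mathbb R}U(s)(1-i\delta s)^{-2}ds=0$ for $\delta>0$. Hence $\int_{\mathbb R}U=0$. Since $H_b^{(1)}(se^{i\pi})=-e^{-i\pi b}H_b^{(2)}(s)$, we have $U(s)+U(-s)=2s^{b-1}J_b(s)G(s)$ for $s>0$. Therefore $\int_0^\infty j_bG\,s^{2b-1}ds=0$, which proves (2.2). The last assertions follow from Lemma 2.1. ∎

**Definition 2.1.** Let $\mathcal E\subset(0,1)$ accumulate at zero. A finite measure $M$ on $(0,1]$ has *index $b$ along $\mathcal E$* if there are $\rho(\eta)>0$ such that the measures $m_\eta(I)=M(\eta I)/\rho(\eta)$ satisfy:

- (R1) $m_\eta(I)\to\int_Is^{2b-1}ds$ as $\eta\to0$ in $\mathcal E$, for each compact interval $I\subset(0,\infty)$;
- (R2) for each $\delta>0$, $m_\eta([s,2s])\le C_\delta s^{2b}\max\{s^\delta,s^{-\delta}\}$ for all $s>0$ and all small $\eta\in\mathcal E$.

In this situation we write $D_\eta(F)=\int(F^2-\mathbf 1_{(0,1]})\,dm_\eta$.

**Lemma 2.3.** *Let $\eta\to0$ along a sequence in $\mathcal E$, and let filters $F_\eta$ converge to $F$ locally uniformly in $\mathbb C$. Then $\liminf D_\eta(F_\eta)\ge\mathcal D_b(F)$. Moreover, $D_\eta(F_\eta)\to\mathcal D_b(F)$ if*
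$$\lim_{S\to\infty}\limsup_{\eta\to0}\int_{(S,\infty)}F_\eta^2\,dm_\eta=0. \tag{2.3}$$
*Condition (2.3) holds if $|F_\eta(s)|\le Cs^{-\kappa}$ on $[1,1/\eta]$ for some $\kappa>b$.*

*Proof.* Cauchy's estimates give $|F_\eta(s)^2-1|\le Cs^2$ on $[0,1]$. By (R2), the contribution of $(0,s_0)$ is therefore uniformly small when $s_0$ is small. On $[s_0,S]$ the integrals converge by (R1). On $(S,\infty)$, $S>1$, the integrand is nonnegative. This proves the first two claims. The third follows by summing (R2) over dyadic intervals. ∎

**Lemma 2.4.** *Let $\lambda\in[0,1]$, $u,d\in\mathbb R$, $u'=(1-\lambda)(u+d)$ and $d'=u'-u$. Then*
$$d'^2+\lambda u'^2\le(1-\lambda)d^2+\lambda u^2 .$$

*Proof.* For $\lambda<1$, expansion gives $d'^2+\frac{\lambda}{1-\lambda}u'^2=(1-\lambda)d^2+\lambda u^2$. The case $\lambda=1$ is immediate. ∎

**Lemma 2.5** ([15, Theorems 7.3.3, 7.32.2 and 8.1.1]). *Let $L_n(t)=P_n(1-2t)$ and $Q_n(t)=P_n^{(1,-1/2)}(1-2t)/(n+1)$, where $P_n$ and $P_n^{(1,-1/2)}$ are the Legendre and Jacobi polynomials. Then $L_n(0)=Q_n(0)=1$, and*
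$$L_n\big(z^2/(4n^2)\big)\to j_0(z),\qquad Q_n\big(z^2/(4n^2)\big)\to j_1(z)$$
*locally uniformly in $\mathbb C$. For $0<t<1$,*
$$L_n(t)^2\le\frac{1}{\pi n\sqrt{t(1-t)}},\qquad |Q_n(t)|\le C(n\sqrt t)^{-3/2}.$$

## 3. Methods and convergence results

Let $B$ be an injective self-adjoint operator on a real Hilbert space, with $\|B\|\le1$. Take $f_2=0$, $T_n=I-c_n\nabla f_1$ and the contraction $g(x)=kx$, $0\le k<1$. The FVFBA then reads as follows.

**Algorithm 1.** Set $x_0=x_1=0$. For $n\ge1$, compute
$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=(1-\gamma_n)T_nw_n+\gamma_nkw_n,\\ x_{n+1}=(1-\beta_n)T_nw_n+\beta_nT_nz_n.\end{cases}$$

We use the following hypotheses throughout:

- (H1) $c_n\in(0,1]$ and $\beta_n\in[0,1]$ are fixed nondecreasing sequences, and $h:=\lim c_n(1+\beta_n)$;
- (H2) $\gamma_n\in[0,1]$, and $\beta_n\gamma_n$ is nonincreasing;
- (H3) $\theta_n\in[0,1]$.

They hold for all the parameter choices tested for the FVFBA in [9], with or without the cap imposed there on the inertial term. The choice $\beta_n=0$ gives Nesterov's method.

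The truncated inverse filter recovers $x^\eta=\mathbf 1_{(\eta,1]}(|B|)x^\dagger$ from exact data. For $a\in[0,1]$, define
$$N_a(\eta)=\inf\big\{n:\ \||B|^a(x_n-x^\dagger)\|\le\||B|^a(x^\eta-x^\dagger)\|\big\}. \tag{3.1}$$
Thus $N_0$ counts the iterations needed to reach the PSNR of $x^\eta$. For exact data, $N_1$ counts those needed to reach its objective value. Let $M_a$ be the spectral measure of $|B|$ associated with the vector $|B|^ax^\dagger$.

**Theorem 3.1.** *Assume (H1)–(H3) and $\varepsilon=0$, and let $M_a$ have index $b\in[0,1]$ along $\mathcal E$. The following hold as $\eta\to0$ in $\mathcal E$.*

*(i) $\liminf\sqrt h\,\eta N_a(\eta)\ge K_b(2b+1)$. Here $\theta_n$ and $\gamma_n$ may depend on $\eta$, on $x^\dagger$ and on the iterates.*

*(ii) If $\theta_n,\gamma_n$ are fixed sequences with $n(1-\theta_n)\to\alpha\in(0,\infty]$ and $\gamma_n=O(n^{-2-\delta})$ for some $\delta>0$, then $\sqrt h\,\eta N_a(\eta)\to K_b(\alpha)$. In particular, $\alpha=2b+1$ attains the bound in (i).*

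*(iii) If $\gamma_n$ is a fixed sequence with $n^2\beta_n\gamma_n\to\infty$, then $\eta N_a(\eta)\to\infty$ for every choice of $\theta_n$.*

For the proof, write $x_n=\phi_n(B^2)By$, where $\phi_n$ is the polynomial determined by the parameter values actually used. Put $u_n(t)=t\phi_n(t)$ and $r_n=1-u_n$. For exact data, $x^\dagger-x_n=r_n(B^2)x^\dagger$. We have $u_0=u_1=0$ and
$$u_{n+1}=(1-\lambda_n)v_n+p_n,\qquad v_n=u_n+\theta_n(u_n-u_{n-1}), \tag{3.2}$$
where
$$1-p_n=(1-c_nt)\big(1-\beta_n(1-\gamma_n)c_nt\big),\quad e_n=(1-k)\beta_n\gamma_n,\quad\lambda_n=p_n+e_n(1-c_nt).$$

**Lemma 3.1.** *For $0<t\le1$,*
$$|u_n|\le3p_n/\lambda_n\le3,\qquad|u_n-u_{n-1}|\le3\sqrt t. \tag{3.3}$$
*For complex $t$ and $\Lambda=h|t|+|t|^2$,*
$$|r_n(t)|\le\exp\big(n(\sqrt\Lambda+2\Lambda)\big). \tag{3.4}$$

*Proof.* Let $d_n=u_n-u_{n-1}$ and $0<t\le1$. Then $0<p_n\le\lambda_n\le1$ and $p_n\le2t$. By (H1) and (H2), both $p_n$ and $u_n^*=p_n/\lambda_n$ are nondecreasing. Put
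$$Z_n=\big(d_n^2/p_n+(u_n-u_n^*)^2/u_n^*\big)^{1/2}.$$
Since $u_{n+1}-u_n^*=(1-\lambda_n)(v_n-u_n^*)$, Lemma 2.4 gives $d_{n+1}^2/p_n+(u_{n+1}-u_n^*)^2/u_n^*\le Z_n^2$. Hence
$$Z_{n+1}\le Z_n+\frac{u_{n+1}^*-u_n^*}{\sqrt{u_{n+1}^*}}\le Z_n+2\sqrt{u_{n+1}^*}-2\sqrt{u_n^*}.$$
As $Z_1=\sqrt{u_1^*}$, we get $Z_n\le2\sqrt{u_n^*}$. This implies (3.3).

For complex $t$, write (3.2) as $u_{n+1}=(1-e_n)v_n+\zeta_n$, with
$$\zeta_n=p_n-(p_n-e_nc_nt)v_n,\qquad|\zeta_n|\le\Lambda(1+|v_n|).$$
Consider the solution $G_n$ of the homogeneous recurrence with $G_j=0$ and $G_{j+1}=1$, and let $\Delta_n=G_n-G_{n-1}$. Since $e_n$ is nonincreasing, Lemma 2.4 gives
$$\Delta_{n+1}^2+e_{n+1}G_{n+1}^2\le(1-e_n)\Delta_n^2+e_nG_n^2\qquad(n\ge j+1).$$
The right side equals $1$ for $n=j+1$, so $|\Delta_n|\le1$ for all $n>j$. By superposition, $|d_n|\le\sum_{j<n}|\zeta_j|$.

The number $\varrho=1+\Lambda+\sqrt{\Lambda(1+\Lambda)}$ satisfies $(\varrho-1)^2=\Lambda(2\varrho-1)$. We claim that
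$$1+|u_n|\le\varrho^n,\qquad\sum_{j<n}|\zeta_j|\le\varrho^n-\varrho^{n-1}.$$
This is true for $n=1$. If it is true for $n$, then $|\zeta_n|\le\Lambda(2\varrho^n-\varrho^{n-1})=\varrho^{n-1}(\varrho-1)^2$, which gives it for $n+1$. Finally, $\varrho\le\exp(\sqrt\Lambda+2\Lambda)$. ∎

In the next two lemmas we use (3.2) in the form
$$r_{n+1}=q_n\bar v_n+\chi_n,\qquad\bar v_n=r_n+\theta_n(r_n-r_{n-1}), \tag{3.5}$$
where
$$q_n=(1-c_nt)(1-\beta_nc_nt),\qquad\chi_n=\beta_n\gamma_n(1-c_nt)\big[c_nt\,\bar v_n+(1-k)v_n\big].$$

**Lemma 3.2.** *For the parameters of Theorem 3.1(ii), $r_n(z^2/(hn^2))\to j_{(\alpha-1)/2}(z)$ locally uniformly in $\mathbb C$.*

*Proof.* By (3.4), these functions are locally bounded, so it suffices to identify the limits of their Taylor coefficients. Let $r_{n,m}$ be the coefficient of $t^m$ in $r_n$. Cauchy's estimates give $r_{n,m}=O(n^{2m})$. Hence the coefficient of $t^m$ in $\chi_n$ is $o(n^{2m-2})$.

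We show by induction that $r_{n,m}/n^{2m}\to A_m$, where
$$A_0=1,\qquad A_m=-\frac{hA_{m-1}}{2m(2m-1+\alpha)}.$$
The case $m=0$ holds since $r_n(0)=1$. For $m\ge1$, (3.5) and the induction hypothesis show that $\delta_n=r_{n,m}-r_{n-1,m}$ satisfies
$$\delta_{n+1}=\theta_n\delta_n-(hA_{m-1}+o(1))n^{2m-2}.$$
Thus $Y_n=\delta_n/n^{2m-1}$ satisfies $Y_{n+1}=(1-s_n)Y_n+s_nX_n$, where
$$s_n=1-\theta_n\big(\tfrac n{n+1}\big)^{2m-1}\in(0,1],\qquad ns_n\to2m-1+\alpha,\qquad X_n\to2mA_m .$$
Since $\sum s_n=\infty$, we get $Y_n\to2mA_m$. Summation completes the induction. The numbers $A_m/h^m$ are the coefficients of $z^{2m}$ in $j_{(\alpha-1)/2}$. ∎

**Lemma 3.3.** *For the parameters of Theorem 3.1(ii) with $\alpha<\infty$, and for $0<\kappa<\min\{\alpha/2,1+\delta\}$, we have $|r_n(t)|\le C(n\sqrt t)^{-\kappa}$ on $(0,1]$.*

*Proof.* By (3.3), $|r_n|\le4$ and $|\chi_n|\le C\gamma_n$. The numbers $\mu_n=q_n/(1-q_n)$ are nonincreasing, and $1+\mu_n\le1/(c_1t)$. Put
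$$|(r,d)|_n=(r^2+\mu_nd^2)^{1/2},\qquad R_n=r_n-(1-\kappa/n)r_{n-1},\qquad V_n=|(r_n,R_n)|_n .$$
Let $\tilde r=(1-\frac\kappa{n+1})r_n$ and $\tilde d=\bar v_n-\tilde r$. Then $r_{n+1}=q_n(\tilde r+\tilde d)+\chi_n$ and $R_{n+1}=r_{n+1}-\tilde r$. Lemma 2.4 with $\lambda=1-q_n$ yields
$$V_{n+1}\le|(\tilde r,\tilde d)|_n+C\gamma_n/\sqrt t .$$
For $n>\kappa$,
$$\tilde d=\frac{\theta_n}{1-\kappa/n}R_n+\Big(\frac{\kappa}{n+1}-\frac{\kappa\theta_n}{n-\kappa}\Big)r_n .$$
The coefficient of $r_n$ is $O(n^{-2})$. Since $2\kappa<\alpha$, the coefficient of $R_n$ is at most $1-\frac\kappa{n+1}$ for all $n\ge n_0$, where $n_0>\kappa$ is independent of $t$. Hence $Y_n=n^\kappa V_n$ satisfies
$$Y_{n+1}\le\Big(1+\frac C{n^2\sqrt t}\Big)Y_n+\frac{Cn^{\kappa-2-\delta}}{\sqrt t}\qquad(n\ge n_0).$$
Let $n_1=\max\{n_0,\lceil t^{-1/2}\rceil\}$, which is comparable to $t^{-1/2}$. By (3.3), $|R_{n_1}|\le C\sqrt t$, so $V_{n_1}\le C$. Iterating from $n_1$ gives $Y_n\le Cn_1^\kappa$ for $n\ge n_1$. For $n<n_1$, use $|r_n|\le4$. ∎

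*Proof of Theorem 3.1.* Put $F_\eta(z)=r_n(\eta^2z^2)$. The spectral theorem gives
$$\||B|^a(x_n-x^\dagger)\|^2-\||B|^a(x^\eta-x^\dagger)\|^2=\rho(\eta)D_\eta(F_\eta). \tag{3.6}$$
We use (3.6) only through two implications, both for $n=O(1/\eta)$:

- (A) if the inequality in (3.1) holds, then $\limsup D_\eta(F_\eta)\le0$;
- (B) if $\limsup D_\eta(F_\eta)<0$, then the inequality in (3.1) holds for small $\eta$.

Suppose that $\sqrt h\,\eta N_a(\eta)\to\ell<\infty$ along a sequence in $\mathcal E$, and take $n=N_a(\eta)$. By (3.4) and Montel's theorem, a subsequence of $F_\eta$ converges to a filter $F$ with $|F(z)|\le e^{\ell|z|}$. By (A) and Lemma 2.3, $\mathcal D_b(F)\le0$. Lemma 2.2 gives $\ell\ge K_b(2b+1)$, which proves (i).

In case (iii), $n\eta\to\ell/\sqrt h>0$, so $\eta^2/e_n\to0$. The first bound in (3.3) then gives $F\equiv1$, contradicting $\mathcal D_b(F)\le0$. So no finite $\ell$ exists.

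In case (ii), Lemma 3.2 gives $F=j_\nu(\ell\,\cdot)$ with $\nu=(\alpha-1)/2$. Thus $\ell\ge K_b(\alpha)$ by Lemma 2.1. Conversely, suppose $K_b(\alpha)<\ell<\infty$ and take $n=\lceil\ell/(\sqrt h\,\eta)\rceil$. Since $\alpha>2b$ and $b\le1$, Lemma 3.3 applies with some $\kappa>b$. By Lemmas 3.2 and 2.3, $D_\eta(F_\eta)\to\mathcal D_b(j_\nu(\ell\,\cdot))<0$. Now (B) gives $N_a(\eta)\le n$ for small $\eta$. ∎

## 4. Applications in image recovery

We now work in $L^2(\mathbb R^2)$ with the unitary Fourier transform. After rescaling the plane, Gaussian blur is given by
$$\widehat{Bx}(\xi)=e^{-|\xi|^2/2}\hat x(\xi).$$
A set $\mathcal E\subset(0,1)$ has *logarithmic density one* if $\{\tau\in[0,T]:e^{-\tau}\notin\mathcal E\}$ has measure $o(T)$.

**Theorem 4.1.** *Let $B$ be Gaussian blur, and let $x^\dagger\neq0$ be a compactly supported function in $L^2(\mathbb R^2)$. There is a set $\mathcal E$ of logarithmic density one, depending only on $x^\dagger$, such that under (H1)–(H3) all conclusions of Theorem 3.1 hold with $b=a$, for every $a\in[0,1]$. They remain true for noisy data with $\|\varepsilon\|\le\eta^{1+\delta'}$, for any fixed $\delta'>0$.*

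*In particular, as $\eta\to0$ in $\mathcal E$, every choice of parameters satisfies*
$$\liminf\sqrt h\,\eta N_0(\eta)\ge2e^{-\gamma_{\rm E}},\qquad\liminf\sqrt h\,\eta N_1(\eta)\ge2 .$$
*If $\gamma_n=O(n^{-2-\delta})$, the first bound is attained by $\theta_n=n/(n+1)$ and the second by the FISTA parameter.*

Polar coordinates with $\tau=|\xi|^2/2$ give $dM_a(\sigma)=\sigma^{2a-1}\Phi(\log\frac1\sigma)\,d\sigma$, where
$$\Phi(\tau)=\frac1{2\pi}\iint x^\dagger(p)\,x^\dagger(p')\,J_0\big(\sqrt{2\tau}\,|p-p'|\big)\,dp\,dp'.$$
The function $\Phi$ is entire, nonnegative on $[0,\infty)$ and not identically zero. Compact support gives $|\Phi(z)|\le Ce^{C\sqrt{|z|}}$. List its zeros $\tau_j$ with multiplicity, and put
$$\omega(\tau)=\sum_j\frac1{|\tau-\tau_j|},\qquad\mathcal E=\{e^{-\tau}:\tau\ge1,\ \omega(\tau)\le\tau^{-1/4}\}.$$
For $\eta=e^{-\tau}\in\mathcal E$, define $\varphi_\eta(s)=\Phi(\tau-\log s)/\Phi(\tau)$ on $(0,1/\eta)$.

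**Lemma 4.1.** *The set $\mathcal E$ has logarithmic density one. For $\eta=e^{-\tau}\in\mathcal E$, we have $\Phi(\tau)\ge C^{-1}e^{-\tau^{3/4}}$ and $\varphi_\eta(s)\le\max\{s,1/s\}^{\omega(\tau)}$. The measure $M_a$ has index $a$ along $\mathcal E$, with*
$$\rho(\eta)=\eta^{2a}\Phi(\tau),\qquad dm_\eta=\varphi_\eta(s)s^{2a-1}ds .$$

*Proof.* By Jensen's formula, $\Phi$ has $O(\sqrt r)$ zeros of modulus at most $r$. Let $\tau\in[T,2T]$ with $T\ge2$. The zeros with $|\tau_j|>4T$ contribute $O(T^{-1/2})$ to $\omega(\tau)$. Discard the points $\tau$ within distance one of the real part of any other zero. They have measure $O(\sqrt T)$, and the integral of $\omega$ over the remaining points is $O(\sqrt T\log T)$. By Markov's inequality, $\omega(\tau)>\tau^{-1/4}$ only on a subset of $[T,2T]$ of measure $O(T^{3/4}\log T)$. This proves the density claim.

Since $\Phi$ has order less than one, Hadamard's theorem [11] gives
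$$\frac{\Phi(\tau+u)}{\Phi(\tau)}=\prod_j\Big(1+\frac u{\tau-\tau_j}\Big),\qquad\Big|\frac{\Phi(\tau+u)}{\Phi(\tau)}-1\Big|\le e^{\omega(\tau)|u|}-1. \tag{4.1}$$
Taking $u=-\log s$ gives the bound on $\varphi_\eta$ and shows that $\varphi_\eta\to1$ locally uniformly. Hence (R1) and (R2) hold. Taking for $\tau+u$ a fixed point of $[0,1]$ at which $\Phi>0$ gives the lower bound on $\Phi(\tau)$. ∎

*Proof of Theorem 4.1.* For exact data, combine Lemma 4.1 with Theorem 3.1, noting that $K_0(1)=2e^{-\gamma_{\rm E}}$ and $K_1(3)=2$.

For noisy data, (3.3) gives $|u_n(\sigma^2)|\le3\min\{1,n\sigma\}$. So when $n=O(1/\eta)$, the noise changes $B^ax_n$ by at most $3n^{1-a}\|\varepsilon\|=O(\eta^{a+\delta'})$. The right side of the inequality in (3.1) is at most $\eta^a\|x^\dagger\|$. If either the noisy or the noiseless error is below this level, their squares therefore differ by $O(\eta^{2a+\delta'})$. This is $o(\rho(\eta))$ by Lemma 4.1. Thus (A) and (B) remain valid, and the proof of Theorem 3.1 applies. ∎

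**Remark 4.1.** The exceptional set cannot be omitted. For the indicator of the unit disc, $\Phi(\tau)=Cj_1(\sqrt{2\tau})^2$ has double zeros $\tau_i\sim\pi^2i^2/2$, with gaps comparable to $i$. Fix $U>0$, and let $\tau=\tau_i+U$ with $i\to\infty$. The other zeros contribute $o(1)$ to $\omega(\tau)$.

Take $a=0$, $\varepsilon=0$, $\theta_n=n/(n+1)$, $\gamma_n=0$ and $\sqrt h\,n\eta\to\ell>0$. By (4.1), Lemmas 3.2 and 3.3, and dominated convergence,
$$D_\eta(F_\eta)\to\int_0^\infty\big(J_0(\ell s)^2-\mathbf 1_{(0,1]}\big)\Big(1-\frac{\log s}U\Big)^2\frac{ds}s .$$
For $\ell=K_0(1)$, Lemma 2.1 gives $\mathcal D_b(J_0(\ell\,\cdot))=\pi^2b/12+O(b^2)$. Differentiating at $b=0$ shows that the integral equals $-\pi^2/(12U)+O(U^{-2})$. For large $U$ it is negative, and it stays negative for slightly smaller $\ell$. Hence $\limsup\sqrt h\,\eta N_0(\eta)<K_0(1)$ along these thresholds.

The other blur tested in [9] is motion blur. After a rotation and a rescaling, its symbol is $\sin\xi_1/\xi_1$.

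**Theorem 4.2.** *Let $B$ be motion blur, let $\varepsilon=0$, and assume (H1)–(H3). Suppose that $x^\dagger\in H^{1/2}(\mathbb R^2)$ has compact support, and that $\hat x^\dagger$ does not vanish identically on the union of the lines $\xi_1=\pi j$, $j\in\mathbb Z\setminus\{0\}$. Then the conclusions of Theorem 3.1 hold with $a=0$, $b=1/2$ and $\mathcal E=(0,1)$. In particular, if $\gamma_n=O(n^{-2-\delta})$, then $n/(n+2)$ attains the optimal constant $\pi/2$, while $n/(n+1)$ gives $\eta N_0(\eta)\to\infty$.*

*Proof.* Let $\Psi(\xi_1)=\hat x^\dagger(\xi_1,\cdot)\in L^2(\mathbb R)$, $A=\|\Psi\|^2$ and $I_j=[\pi j-\frac\pi2,\pi j+\frac\pi2]$. By compact support, $\Psi$ is continuously differentiable, and $p_1x^\dagger(p)$ also belongs to $H^{1/2}$. Since $\sup_{I_j}A\le C\int_{I_j}(\|\Psi\|^2+\|\Psi'\|^2)$, we get
$$\sum_j(1+|j|)\sup_{I_j}A<\infty .$$
The set $\{\xi_1\in I_j:|\sin\xi_1/\xi_1|\le\eta\}$ has measure at most $C(1+|j|)\eta$. As $\eta\to0$, it is eventually empty if $j=0$. Otherwise it shrinks to $\pi j$ and has measure asymptotic to $2\pi|j|\eta$. Hence $M_0((0,\eta])\le C\eta$, and dominated convergence gives
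$$M_0((0,\eta])/\eta\to A_*:=2\pi\sum_j|j|A(\pi j)>0 .$$
So $M_0$ has index $1/2$, with $\rho(\eta)=A_*\eta$. ∎

Table 1 evaluates (2.1) for the five parameters of [9].

**Table 1.** Limiting ratio of the iteration count to the optimal count, under Theorems 4.1 and 4.2 with negligible viscosity.

| $\theta_n$ | PSNR in [9] | Gaussian, $N_0$ | Gaussian, $N_1$ | Motion, $N_0$ |
|---|---|---|---|---|
| $n/(n+1)$ | 31.473 | $1$ | $\infty$ | $\infty$ |
| $n/(n+2)$ | 31.132 | $e^{3/2}/4\approx1.120$ | $\infty$ | $1$ |
| FISTA | 30.693 | $e^{1/4}\approx1.284$ | $1$ | $32/(3\pi^2)\approx1.081$ |
| $0.9$ | 29.906 | $\infty$ | $\infty$ | $\infty$ |
| $0$ | 26.014 | $\infty$ | $\infty$ | $\infty$ |

**Remark 4.2.** The Gaussian $N_0$ column is consistent with the order observed in [9]. That experiment uses a truncated kernel on a pixel grid, an $l_1$ term and 100 iterations, so our theorems do not predict its numbers. Its viscosity $\gamma_n=1/(50n)$, if continued forever, falls under Theorem 3.1(iii). During the reported iterations, however, $n^2e_n<0.1$, and the cap on the inertial term is at least $10^{11}$. This is why we study the regime (ii).

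We finally turn to all methods with
$$x_n\in\mathcal K_n=\operatorname{span}\{By,B^3y,\dots,B^{2n-1}y\}.$$
This class contains every method that starts at zero and stays in the span of its first $n$ gradients of $f_1$. The conjugate gradient method (CGLS) minimizes $f_1$ over $\mathcal K_n$, and the minimal error method minimizes $\|x-x^\dagger\|$ over it when the data are exact [7]. We compare them with the following member of the Jacobi family.

**Algorithm 2 (Legendre iteration).** Set $x_{-1}=x_0=0$. For $n\ge0$, compute
$$x_{n+1}=x_n+\frac n{n+1}(x_n-x_{n-1})-\frac{4n+2}{n+1}\nabla f_1(x_n).$$

**Theorem 4.3.** *Let $B$, $x^\dagger$ and $\mathcal E$ be as in Theorem 4.1, and let $\varepsilon=0$. Define $N_0$ by (3.1) for each method. As $\eta\to0$ in $\mathcal E$:*

*(i) every method with $x_n\in\mathcal K_n$ satisfies $\liminf\eta N_0(\eta)\ge e^{-\gamma_{\rm E}}$;*

*(ii) Algorithm 2 satisfies $\eta N_0(\eta)\to e^{-\gamma_{\rm E}}$;*

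*(iii) CGLS satisfies $\eta N_0(\eta)\to e^{1/4-\gamma_{\rm E}}$.*

The following estimate takes the place of (3.4).

**Lemma 4.2.** *Fix $R\ge1$. For all sufficiently small $\eta\in\mathcal E$ the following holds. If $P$ has degree at most $n$, only positive zeros and $P(0)=1$, then $F(z)=P(\eta^2z^2)$ satisfies*
$$\max_{|z|\le R}|F(z)|^2=F(iR)^2\le e^{3+4n\eta R}A,\qquad A:=\int_0^{1/\eta}F^2\varphi_\eta\,\frac{s\,ds}{1+s^2}.$$

*Proof.* The equality follows by factoring $P$. Put $v=\eta R$ and assume $v\le1$. For a nonzero polynomial $Q$ of degree at most $n$, apply Poisson's inequality in the unit disc to $\zeta^nQ(-(1-\zeta)^2/(4\zeta))$ at $\zeta=e^{-2\operatorname{arsinh}v}$. This gives the Bernstein–Walsh type bound
$$\log|Q(-v^2)|\le2nv+\int_0^{1/\eta}\log|Q(\eta^2s^2)|\,\varpi(s)\,ds, \tag{4.2}$$
where $\varpi$ is the probability density
$$\varpi(s)=\frac2\pi\,\frac{R\sqrt{1+v^2}}{(s^2+R^2)\sqrt{1-\eta^2s^2}}\le\frac R{(1+s^2)\sqrt{1-\eta^2s^2}} .$$
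Write $\log^-=\max\{-\log,0\}$. Jensen's inequality, applied to $F^2\varphi_\eta s/((1+s^2)\varpi)$, gives
$$\int\varpi\log F^2\le\log A+\int\varpi\log\frac R{s\sqrt{1-\eta^2s^2}}+\int\varpi\log^-\varphi_\eta. \tag{4.3}$$
By (4.2) with $Q(t)=t(1-t)$, the middle term on the right is at most $2v\le2$.

For the last term, write $\eta=e^{-\tau}$ and $u=-\log s$. In this variable the density is at most $CRe^{-|u|}(1+|u+\tau|^{-1/2})$. Let $d_j=|\tau-\tau_j|$, so that $d_j\ge1$. By (4.1),
$$\log^-\varphi_\eta\le\sum_j\log^-\big|1-|u|/d_j\big| .$$
For $d\ge1$, the function $e^{-|u|/2}\log^-|1-|u|/d|$ has $L^4$ norm at most $C/d$. Indeed, it is at most $2|u|e^{-|u|/2}/d$ for $|u|\le d/2$, and the remaining part has norm at most $Cd^{1/4}e^{-d/4}$. The $L^{4/3}$ norm of $e^{-|u|/2}(1+|u+\tau|^{-1/2})$ is bounded uniformly in $\tau$.

By Hölder's inequality, the last term of (4.3) is at most $CR\,\omega(\tau)$, which is at most $1$ for small $\eta\in\mathcal E$. Combining (4.3) with (4.2) for $Q=P$ proves the lemma. ∎

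*Proof of Theorem 4.3.* Every $x_n\in\mathcal K_n$ has the form $x^\dagger-P(B^2)x^\dagger$ with $\deg P\le n$ and $P(0)=1$. So (3.6) holds with $F_\eta(z)=P(\eta^2z^2)$. Replacing the zeros of $P$ by their moduli does not increase $|P|$ on $[0,\infty)$. Below, $D_\eta$ refers to $a=0$.

(i) Suppose that $2\eta N_0(\eta)\to\ell<\infty$ along a sequence, and take $n=N_0(\eta)$. We may assume that $P$ has only positive zeros and that $D_\eta(F_\eta)\le0$. Since $\frac1s=\frac s{1+s^2}+\frac1{s(1+s^2)}$, this implies
$$A\le\int_0^1\Big(1-\frac{F_\eta^2}{1+s^2}\Big)\varphi_\eta\,\frac{ds}s .$$
The coefficients of $P$ alternate in sign, so $|F_\eta(s)-1|\le s^2(F_\eta(i)-1)$ on $[0,1]$. The bracket is therefore at most $2s^2F_\eta(i)$. As $\varphi_\eta(s)\le1/s$ on $(0,1]$, we get $A\le2F_\eta(i)$.

Lemma 4.2 with $R=1$ gives $F_\eta(i)^2\le CA$, so $A$ is bounded. By Lemma 4.2 again, a subsequence of $F_\eta$ converges to a filter $F$ with $|F(z)|\le Ce^{\ell|z|}$. Lemmas 2.3 and 2.2 now give $\ell\ge K_0(1)=2e^{-\gamma_{\rm E}}$.

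(ii) By the Legendre recurrence, $P=L_n$. Let $2n\eta\to\ell>0$. Lemma 2.5 gives $F_\eta\to j_0(\ell\,\cdot)$. For small $\eta$ we have $\varphi_\eta(s)\le\sqrt s$ on $[1,1/\eta)$, and so
$$\int_S^{1/\eta}F_\eta^2\varphi_\eta\frac{ds}s\le C\int_S^{1/\eta}\frac{s^{-3/2}\,ds}{\sqrt{1-\eta^2s^2}}\le C(S^{-1/2}+\eta^{1/2}).$$
Thus (2.3) holds, and $D_\eta(F_\eta)\to\log(K_0(1)/\ell)$. This is negative for $\ell>K_0(1)$. Together with (i), it proves (ii).

(iii) The CGLS polynomial minimizes $\int F_\eta^2\varphi_\eta s\,ds$. The minimizer is unique, so its zeros are positive. Let $2n\eta\to\ell\in(0,\infty)$. Compare it with $Q_n$, and use Lemma 2.5 and Lemma 2.3 with $b=1$, $\kappa=3/2$. We obtain
$$\limsup\int_0^{1/\eta}F_\eta^2\varphi_\eta\,s\,ds\le\int_0^\infty j_1(\ell s)^2s\,ds<\infty. \tag{4.4}$$
In particular, $A$ is bounded. By Lemma 4.2, the $F_\eta$ form a normal family, and every limit $F$ satisfies $|F(z)|\le Ce^{\ell|z|}$. By (4.4) and Lemma 2.3, $\mathcal D_1(F)\le\mathcal D_1(j_1(\ell\,\cdot))$. Identity (2.2) then forces $F=j_1(\ell\,\cdot)$.

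Estimate (4.4) also gives $\int_S^{1/\eta}F_\eta^2\varphi_\eta\,ds/s\le CS^{-2}$. So (2.3) holds for $a=0$, and
$$D_\eta(F_\eta)\to\mathcal D_0(j_1(\ell\,\cdot))=\log\big(K_0(3)/\ell\big).$$
Taking $\ell>K_0(3)$ shows that $\limsup2\eta N_0(\eta)\le K_0(3)$. Every limit point $\ell$ of $2\eta N_0(\eta)$ is positive by (i) and must satisfy $\log(K_0(3)/\ell)\le0$. Hence $2\eta N_0(\eta)\to K_0(3)=2e^{1/4-\gamma_{\rm E}}$. ∎

## 5. Conclusion

We have answered Problem 1.1 for the least-squares model on the plane, under (H1)–(H3), with negligible viscosity and noise, and along a set of thresholds of logarithmic density one. For every nonzero compactly supported image under Gaussian blur, $n/(n+1)$ is asymptotically optimal for the PSNR, whereas the FISTA parameter is optimal for the objective. For exact data, tuning to the objective costs the same factor $e^{1/4}$ in FISTA and in conjugate gradients. The best parameter does depend on the blur: for motion blur and the images of Theorem 4.2, it is $n/(n+2)$. Our results do not cover an active $l_1$ penalty, preconditioned methods, or the best stopping index at a fixed noise level.
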